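# The Total Number of Mistakes in Predicting {0, 1}-Functions on Random Points

Claude

*Autonomous unpublished manuscript*

We study the total number $M_t$ of mistakes made in predicting an unknown function from a class $F$ on $t$ independent points from an unknown discrete distribution, with noise-free labels and unlimited computation. We define a combinatorial quantity $B_F(t)$ in terms of trees of shattered sets. For every $F$ and $t$ it determines the minimax value of $\log E\,2^{M_t}$ to within an absolute constant factor, and one deterministic strategy meets this bound for all $t$. The same quantity determines the minimax value of $E\,M_t$ to within a factor $O(\log(d+1))$, where $d$ is the VC dimension. We prove that this factor is optimal among all parameters that depend only on the restrictions of $F$ to a bounded number of points, where the bound may be any function of $t$ and $d$. Finally, for fixed $n$ the minimax value of $E\,M_t$ is $n\ln t+O(1)$ for halfspaces in $\mathbf R^n$ and $2n\ln t+O(1)$ for axis-parallel rectangles.

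## 1. INTRODUCTION

Let $F$ be a class of $\{0,1\}$-valued functions on a domain $X$. An adversary selects a target $f\in F$ and a distribution $P$ on $X$. In each *trial* a point is drawn from $P$, the learner predicts the value of $f$ there, and the correct value is revealed. How many mistakes must the learner make in the first $t$ trials?

Two neighboring questions have answers that apply to every class. If the adversary picks the points themselves, the optimal number of mistakes of a deterministic learner is the Littlestone dimension of $F$ [L88]. If the points are random and only the $t$th trial is scored, Haussler, Littlestone, and Warmuth [HLW94] showed that the optimal probability of a mistake has order $d/t$ for every nontrivial class of VC dimension $d<t$.

Their upper bounds can be summed over trials, giving $d(\ln t+1)$ expected mistakes. As they point out, their general lower bounds cannot be summed, since each trial needs a different distribution. By a separate argument they obtain about $(d/2)\ln(t/d)$ mistakes for classes that contain $d$ independent families of initial segments.

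For other classes both known upper bounds can be far too large. Take the class of all functions on $d$ points together with the class of thresholds on a separate line. Its Littlestone dimension is infinite and its VC dimension is $d$, yet $O(d+\log t)$ mistakes suffice in expectation. What matters is how often the adversary can present a new shattered set after the earlier ones have been labeled. This paper makes that statement quantitative for all classes.

*Summary of Results*

Let $D_k(F)$ be the greatest depth of a tree shattered by $F$ in which every node holds $k$ points and has one child for each of their $2^k$ labelings. Thus $D_1(F)$ is the Littlestone dimension, and $D_k(F)\ge1$ exactly when $k\le\mathrm{VCdim}(F)$. With logarithms to base 2, put

$$B_F(t)=\max_{1\le k\le t}\;k\cdot\min\{D_k(F),\ \log(2t/k)\}.$$

We use two measures of performance. The first, $L_F(t)$, is the minimax value of $E\,M_t$, where $M_t$ is the number of mistakes in $t$ trials. The second, $L^*_F(t)$, is the minimax value of $\log E\,2^{M_t}$. The second also controls the tail: if $\log E\,2^{M_t}\le m$, then $M_t\ge m+s$ has probability at most $2^{-s}$.

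Our first main result (Theorem 3.2) is that, for every class $F$ and every $t$,

$$\frac{B_F(t)}{25}\le L^*_F(t)\le15\,B_F(t).$$

If $F$ has finite VC dimension $d\ge1$, then also

$$\frac{B_F(t)}{22\log(d+1)}\le L_F(t)\le15\,B_F(t).$$

A single deterministic strategy attains the upper bounds for all $t$, with a larger constant.

One might expect a better notion of shattering to remove the factor $\log(d+1)$. Our second main result (Theorem 4.1) rules this out for every notion whose witnesses have size bounded in terms of $d$ and $t$. For every $d\ge3$, every $t\ge(d+1)^2$ and every $N$, we construct two finite classes of VC dimension at most $d$. They have exactly the same restrictions to sets of at most $N$ points, yet their values of $L_F(t)$ differ by a factor $\Omega(\log d)$. In this respect the expected total differs from both neighboring quantities, which are witnessed by a shattered set and a shattered tree.

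We also obtain sharp leading constants. For every $k\ge0$,

$$L_F(t)\le k(\ln t+1)+(5k+3)\,D_{k+1}(F)$$

(Theorem 2.2). The case $k=d$ is the bound of [HLW94], and the case $k=0$ is Littlestone's bound up to a factor 3. For classes containing $k$ independent families of initial segments we prove $L_F(t)\ge k\ln(1+t/2k)$ (Theorem 3.3). This closes the factor of two between the cumulative bounds of [HLW94] for halfspaces, rectangles, and unions of intervals.

The strategies given here are not computationally efficient in general. The distributions in our lower bounds are unknown to the learner and may depend on $t$, whereas the cumulative lower bound of [HLW94] uses one fixed distribution.

*Overview of Methods Used in the Main Results*

Fix $k$, and call the value of $D_{k+1}$ on the functions consistent with a sample the *rank* of the sample. Among the labelings of a further set of points, those that lower the rank by at most $r$ form a class of VC dimension less than $(r+1)(k+1)$. We predict with the 1-inclusion graph of this smaller class. Each time the sample size doubles, we pay $O(k)$ mistakes, plus $O(k+1)$ for each unit of rank lost. The total loss of rank is bounded in advance.

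For the lower bounds we put geometrically decreasing mass on the levels of a random branch of a shattered tree. A deep point may arrive early, and its identity may then disclose all the labels above it. Preventing this with constant probability requires a mass ratio of about $k$ between levels, which is the source of the logarithmic loss. With a constant ratio it can still be prevented with probability $2^{-ck}$ per level, for a small constant $c$. That is enough for $L^*_F$.

Whether the loss occurs for a given class depends on how much a few deep points disclose. We build a class from the cosets of a finite group so that fewer than $k$ deeper points leave a label uncertain. The group is chosen so that any $N$ of these cosets overlap in a tree-like way. On such a set of points the learner can fix a root, and then a single deep point is as useful as it is in a tree.

*Relation to Other Work*

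The closest earlier results are Corollaries 2.2 and 3.1 of [HLW94]. Li, Long, and Srinivasan [LLS01] showed that the constant in the single-trial bound $d/t$ is asymptotically optimal for suitable classes. Cumulative bounds in a Bayesian model are given in [HKS94]. Antos and Lugosi [AL98] prove lower bounds for particular classes with a fixed target and distribution. When the whole sequence of points is known in advance, the optimal number of mistakes is studied in [BKM97], and it is known to be bounded, logarithmic, or linear in $t$ [HMS23].

Our trees are the finite-depth versions of those of Bousquet, Hanneke, Moran, Shafer, and Tolstikhin [BHMST23], which build on [BHMVY21]. A corresponding rank appears in model theory [GH15]. In [BHMST23], infinite trees govern the coefficient of $1/t$ in the error for a fixed distribution. The upper bound there has a term that depends on the distribution, and the lower bound holds for infinitely many $t$. Thus neither can be summed to estimate $L_F(t)$. We borrow from these papers the use of forbidden labelings inside a 1-inclusion graph and the use of random branches.

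Exposing a sample in reverse to obtain concentration for the 1-inclusion strategy is a technique of [WHGS23, ACSZ23]. The use of Ramsey's theorem to make a learner depend only on order follows [ALMM19]. Other limits on characterizations by dimensions are proved in [BHMSY19, LB24]. Finite groups with few short cycles were used in [BCDMY22] to separate two dimensions for multiclass learning, and that idea underlies Section 4. The groups we need were constructed by Otto [O12].

*General Notation.* Classes are nonempty unless stated otherwise. An *example* is a pair $(x,f(x))$. For a set $A$ of labeled points, $F_A$ is the possibly empty set of functions in $F$ consistent with $A$. We write $[n]=\{1,\dots,n\}$ and $H_t=\sum_{i\le t}1/i$. To avoid questions of measurability, all distributions have countable support. The proofs of Section 2 apply to other distributions whenever the strategies and events in them are measurable.

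## 2. DEFINITIONS AND UPPER BOUNDS

We first define the performance measures and the trees. We then describe one prediction rule and derive two strategies from it.

DEFINITION. A *prediction strategy* $Q$ maps the sequence of earlier examples and the current point to a prediction in $\{0,1\}$, possibly using private randomness. Let $M_t$ be its number of mistakes on independent points $x_1,\dots,x_t$ drawn from $P$ and labeled by $f$. Put

$$L_F(t)=\inf_Q\ \sup_{P,\,f\in F}E\,M_t,\qquad L^*_F(t)=\inf_Q\ \sup_{P,\,f\in F}\log E\,2^{M_t}.$$

By Jensen's inequality, $L_F(t)\le L_F^*(t)$.

DEFINITION. A *tree of width $k$ and depth $n$* assigns a $k$-tuple of points to each sequence $(\sigma_1,\dots,\sigma_{j-1})$ of vectors in $\{0,1\}^k$, for $1\le j\le n$. The class $F$ *shatters* the tree if for every *branch* $(\sigma_1,\dots,\sigma_n)$ there is an $f\in F$ that, for each $j$, takes the values $\sigma_j$ on the tuple assigned to $(\sigma_1,\dots,\sigma_{j-1})$. Let $D_k(F)$ be the supremum of the depths of the shattered trees of width $k$. We set $D_k(\emptyset)=-1$.

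The *1-inclusion graph* of a set $V$ of labelings of a finite set joins two members of $V$ when they differ at exactly one point. We use the following result [HLW94, Theorem 2.2]: *the edges of this graph can be directed so that every outdegree is at most $\mathrm{VCdim}(V)$.*

*Prediction from an Anchor*

Fix $k\ge0$ such that $D=D_{k+1}(F)$ is finite. The *rank* of a set $A$ of labeled points is $\rho(A)=D_{k+1}(F_A)$. For a finite $Y\subseteq X$ and $0\le r\le\rho(A)$, let $V(A,r,Y)$ be the set of labelings $v$ of $Y$ with $\rho(A\cup v)\ge r$.

LEMMA 2.1. $\mathrm{VCdim}(V(A,r,Y))\le k+(k+1)(\rho(A)-r)$.

*Proof.* Otherwise $V(A,r,Y)$ shatters a set $Z$ of $(k+1)s$ points, where $s=\rho(A)-r+1$. Split $Z$ into $s$ tuples of size $k+1$, and place the $j$th tuple at every node on level $j$ of a tree. For each labeling of $Z$, the functions in $F_A$ that agree with it shatter a tree of width $k+1$ and depth $r$. Attaching these trees at the leaves gives a tree of depth $\rho(A)+1$ shattered by $F_A$, a contradiction. ∎

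For each triple $(A,r,Y)$, fix an orientation of the 1-inclusion graph of $V(A,r,Y)$ whose outdegrees obey this bound. Let $\rho_i$ be the rank of the first $i$ examples, so that $D=\rho_0\ge\rho_1\ge\dots\ge0$.

For $0\le a<i$, the *rule with anchor $a$* predicts at trial $i$ as follows. If $x_i$ is one of $x_{a+1},\dots,x_{i-1}$, it repeats the known label. Otherwise, let $A$ be the set of the first $a$ examples and let $Y=\{x_{a+1},\dots,x_i\}$. Two labelings of $Y$ agree with the labels of $x_{a+1},\dots,x_{i-1}$. If both lie in $V(A,\rho_{i-1},Y)$, the rule follows the one toward which their edge is directed. If just one does, it follows that one. If neither does, it predicts 0.

Call a mistake at trial $i$ *steady* if $\rho_i=\rho_{i-1}$. At most $D$ mistakes are not steady.

LEMMA 2.2. *Fix the set of the first $a$ examples and the multiset of examples $a+1,\dots,i$. These determine a set of at most $k+(k+1)(\rho_a-\rho_i)$ points, each occurring once in the multiset, such that the rule with anchor $a$ makes a steady mistake at trial $i$ only if $x_i$ is in this set.*

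*Proof.* The data determine $A$, $Y$, $\rho_i$, and the true labeling $v$ of $Y$, which lies in $V(A,\rho_i,Y)$. In a steady mistake the rule uses this very class. Hence $x_i$ occurs once in the multiset, and the edge obtained by changing $v$ at $x_i$ exists and is directed away from $v$. The bound on the outdegree of $v$ gives the result. ∎

THEOREM 2.1. *Let $k\ge0$ and suppose $D=D_{k+1}(F)$ is finite. There is a deterministic strategy $Q_k$ such that, for every target, distribution, $t\ge\max(k,1)$, and $z\ge1$,*

$$E\,z^{M_t}\le z^{k+D}\exp\Big(\tfrac32(z^2-1)\big(k\log(2t/k)+(k+1)D\big)\Big).$$

*Here $k\log(2t/k)$ is read as $0$ when $k=0$.*

*Proof.* Epoch 0 consists of trials 1 and 2 and uses the anchor $a_0=0$. For $j\ge1$, epoch $j$ consists of the trials in $(2^j,2^{j+1}]$ and uses the anchor $a_j=2^{j-1}$. In every epoch,

$$\sum_{i\text{ in epoch }j}\frac1{i-a_j}\le\frac32.\tag{1}$$

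Indeed, the sum is $3/2$ for $j=0$ and at most $\ln3$ for $j\ge1$.

Call $(a_j,2^{j+1}]$ the $j$th *window*, and let $\Delta_j$ be the loss of rank across it. For the analysis, continue drawing points past trial $t$ until the relevant windows are complete. The even windows $(0,2],(2,8],\dots$ are consecutive and disjoint. So are the odd windows $(1,4],(4,16],\dots$. Hence the $\Delta_j$ of each parity sum to at most $D$.

Let $U_0$ count the steady mistakes at trials in $(k,t]$ that belong to even epochs, and let $n_0$ be the number of even epochs meeting $(k,t]$. Define $U_1$ and $n_1$ in the same way for odd epochs.

Condition on the multiset of examples in each even window. This fixes $\Delta_j$ and the set of the first $a_j$ examples for every even $j$. The orders within these windows are independent and uniform. Reveal the points from last to first. When trial $i$ of an even epoch $j$ is reached, $x_i$ is uniform among the $i-a_j$ unrevealed members of its window, and the set of Lemma 2.2 is already determined. The conditional probability of a steady mistake is therefore at most

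$$q_i=\frac{k+(k+1)\Delta_j}{i-a_j}.$$

By successive conditioning, the conditional expectation of $z^{2U_0}$ is at most $\prod_i(1+(z^2-1)q_i)$. Using (1), we get

$$E\,z^{2U_0}\le\exp\Big(\tfrac32(z^2-1)\big(kn_0+(k+1)D\big)\Big).$$

Conditioning on $x_1$ and on the multisets in the odd windows gives the corresponding bound for $U_1$.

If $k\ge1$, an epoch $j$ that meets $(k,t]$ satisfies $\log k-1<j\le\log t$. Thus $n_0+n_1\le2\log(2t/k)$. Since $M_t\le k+D+U_0+U_1$, the Cauchy–Schwarz inequality completes the proof. ∎

*The Coefficient of $\ln t$*

The strategy $Q_k$ loses a constant factor by moving its anchor even when the rank has not changed. The next strategy avoids this.

THEOREM 2.2. *Let $k\ge0$ and suppose $D=D_{k+1}(F)$ is finite. There is a deterministic strategy such that, for every target, distribution, and $t\ge1$,*

$$E\,M_t\le kH_t+(5k+3)D.$$

*Proof.* At trial $i$, let $\tau$ be the least $j$ with $\rho_j=\rho_{i-1}$, and let $h=\lfloor i/2\rfloor$. Use the anchor $\min(\tau,h)$. At most $D$ mistakes are not steady. We divide the steady ones into two cases.

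*Case 1.* $\tau>h$. Then $\rho_h-\rho_i\ge1$, so the set in Lemma 2.2 has at most $(2k+1)(\rho_h-\rho_i)$ points. Given the data in that lemma, $x_i$ is uniform in the multiset. Hence a steady mistake of this kind has probability at most

$$(2k+1)\,\frac2i\,E(\rho_h-\rho_i).$$

A loss of rank at trial $j$ contributes to $\rho_h-\rho_i$ only for $j\le i\le2j-1$, and $\sum_{i=j}^{2j-1}2/i\le2$. This case contributes at most $(4k+2)D$ in all.

*Case 2.* $\tau\le h$. For $0\le a\le h$, let $\mathcal E_{a,i}$ be the event that $\rho_i=\rho_a$ and that either $a=0$ or $\rho_a<\rho_{a-1}$. A steady mistake with $\tau=a$ implies $\mathcal E_{a,i}$. This event is determined by the first $a$ examples and the multiset of the next $i-a$. By Lemma 2.2, the probability of a steady mistake in this case is at most

$$\sum_{a\le h}\Pr(\mathcal E_{a,i})\frac k{i-a}\le\frac ki+k\sum_{1\le a\le h}\Pr(\rho_a<\rho_{a-1})\Big(\frac1{i-a}-\frac1i\Big).$$

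Here we used that the events $\mathcal E_{a,i}$ are disjoint for fixed $i$. For each $a\ge1$,

$$\sum_{i\ge2a}\Big(\frac1{i-a}-\frac1i\Big)=\sum_{j=a}^{2a-1}\frac1j\le1.$$

So this case contributes at most $kH_t+kD$. Adding the three contributions gives the theorem. ∎

EXAMPLE 2.1. Let $F$ be the class of closed halfspaces $\{x:\ell(x)\ge0\}$ in $\mathbf R^n$, where $\ell$ is affine. Its VC dimension is $n+1$. We claim that the halfspaces excluding a given point $y$ cannot shatter $n+1$ points.

Suppose they shatter $y_0,\dots,y_n$. These points are affinely independent by Radon's theorem. For each labeling $\sigma$, choose a witness $\ell_\sigma$ with $\ell_\sigma(y)<0$, and put $v_\sigma=(\ell_\sigma(y_0),\dots,\ell_\sigma(y_n))$. For any vector $c$, the labeling that is 1 exactly where $c$ is negative satisfies $c\cdot v_\sigma\le0$. By the separation theorem, $0$ is a convex combination of the $v_\sigma$. The same combination of the $\ell_\sigma$ vanishes identically, but it is negative at $y$. This proves the claim.

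Following the all-zero branch at the root of a tree now shows that $D_{n+1}(F)\le1$. Theorem 2.2 gives $L_F(t)\le nH_t+5n+3$.

## 3. LOWER BOUNDS

We begin with the lower bounds that follow from a shattered tree.

THEOREM 3.1. *Let $1\le k\le t$, and put $b=k\min\{D_k(F),\log(2t/k)\}$. Then*

(i) $L_F^*(t)\ge b/25$;

(ii) $L_F(t)\ge b/(22\log(k+1))$.

*Proof.* We may assume $D_k(F)\ge1$. Take a shattered tree of width $k$ and depth $n$, where $n$ is specified below. Choose a branch $(\sigma_1,\dots,\sigma_n)$ uniformly, and let the target be a function that realizes it. A *slot* $(j,l)\in[n]\times[k]$ refers to the $l$th point on level $j$ of this branch. Each trial draws a slot from a fixed distribution, independently of the branch, and presents its point.

Call a trial *fresh* if neither its slot $(j,l)$ nor any slot on a deeper level has been drawn before. In a fresh trial, everything seen by the learner is determined by the slots, by $\sigma_1,\dots,\sigma_{j-1}$, and by the coordinates of $\sigma_j$ other than the $l$th. The correct label is therefore a fair coin, independent of all that came before. Let $\Phi$ be the number of fresh trials. Given the slots, the number of mistakes in these trials is binomial with parameters $\Phi$ and $1/2$, for every strategy. A supremum over branches is at least the average, so

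$$L_F^*(t)\ge\log E\,(3/2)^\Phi,\qquad L_F(t)\ge\tfrac12E\,\Phi.\tag{2}$$

(i) Let $n=\min\{D_k(F),\,1+\lfloor\log_{16}(t/k)\rfloor\}$. Then $kn\ge b/5$. Give level $j<n$ total mass $\frac{15}{16}16^{1-j}$, and give level $n$ mass $16^{1-n}$. Divide the mass of each level equally among its slots.

Let block 1 consist of the first $k$ trials. For $2\le j\le n$, let block $j$ consist of the trials in $(k16^{j-2},k16^{j-1}]$. All blocks lie within the first $t$ trials. Let $\mathcal E$ be the event that, for every $j$, no trial in block $j$ draws a level deeper than $j$. By Bernoulli's inequality,

$$\Pr(\mathcal E)\ge\prod_{j=1}^n(1-16^{-j})^{k16^{j-1}}\ge(15/16)^{kn}.$$

Given $\mathcal E$, the trials remain independent. Each trial in block $j$ draws a given slot of level $j$ with probability at least $\frac{15}{16}16^{1-j}/k$, and the block has at least $\frac{15}{16}k16^{j-1}$ trials. So the slot is drawn in that block with probability at least $1-e^{-(15/16)^2}>0.58$, and its first occurrence is then fresh. By (2) and Jensen's inequality,

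$$L_F^*(t)\ge\log\Pr(\mathcal E)+\log(3/2)\,E(\Phi\mid\mathcal E)\ge(-0.1+0.58^2)\,kn\ge\frac{kn}5.$$

(ii) Let $n=\min\{D_k(F),\,1+\lfloor\log_{k+1}(t/k)\rfloor\}$. Then $kn\ge b/(2\log(k+1))$. Give each slot on level $j$ mass $p_j=c(k+1)^{-j}$, where the normalizing constant $c$ is at least 1. The total mass $w_j$ of the deeper levels is at most $p_j$, and $tp_j\ge k/(k+1)\ge1/2$. The probability that a given slot on level $j$ is drawn in a fresh trial is

$$\frac{p_j}{p_j+w_j}\big(1-(1-p_j-w_j)^t\big)\ge\frac{1-e^{-1/2}}2>\frac2{11}.$$

Now (2) gives $L_F(t)\ge kn/11$. ∎

We can now prove the first main result.

THEOREM 3.2. *For every class $F$ and every $t\ge1$,*

$$B_F(t)/25\le L^*_F(t)\le15B_F(t).$$

*If $d=\mathrm{VCdim}(F)$ is finite and positive, then*

$$\frac{B_F(t)}{22\log(d+1)}\le L_F(t)\le15B_F(t).$$

*Moreover, there is an absolute constant $C$ such that every class has a deterministic strategy with $\log E\,2^{M_t}\le C\,B_F(t)$ for all $t$, targets, and distributions.*

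*Proof.* The case $|F|=1$ is trivial, so assume $B=B_F(t)\ge1$. The lower bounds follow from Theorem 3.1, since a width that attains the maximum in $B_F(t)$ is at most the VC dimension.

For the upper bounds, let $k\ge0$ be the least integer such that either $k=t$ or $D_{k+1}(F)<\log(2t/(k+1))$. If $k\ge1$, minimality gives $D_k(F)\ge\log(2t/k)$, and hence

$$k\le k\log(2t/k)\le B.$$

If $k=t$, every strategy has $M_t\le t\le B$. Otherwise $(k+1)D_{k+1}(F)\le B$, and Theorem 2.1 with $z=2$ gives

$$\log E\,2^{M_t}\le2B+9B\log e\le15B.$$

For the last assertion, combine all the $Q_k$ for which $D_{k+1}(F)$ is finite by weighted majority [LW94]. (If there are none, the case $k=t$ always applies.) Give $Q_k$ initial weight $2^{-k-1}$, and halve its weight when it errs. Each mistake of the majority multiplies the total weight by at most $3/4$. So if $Q_k$ makes $m_k$ mistakes, the majority makes at most $3(m_k+k+1)$. Apply Theorem 2.1 with $z=8$ to the $k$ chosen above, and use $k+1\le2B$. ∎

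We next give a condition under which the coefficient in Theorem 2.2 is exact.

DEFINITION. A class $F$ *contains $k$ initial segments* if for every $R$ there are points $x_{j,a}$, with *type* $j\in[k]$ and *index* $a\in[R]$, that have the following property. For every $q\in\{0,\dots,R\}^k$, some $f\in F$ satisfies $f(x_{j,a})=1$ exactly when $a\le q_j$.

THEOREM 3.3. *If $F$ contains $k$ initial segments, then $L_F(t)\ge k\ln(1+t/2k)$ for all $t$.*

*Proof.* Fix a strategy $Q$, a horizon $t$, a number $0<\eta<1$, and an integer $m>(t+1)^2$. Consider histories that consist of $i-1$ examples and a current point, with $i\le t$ and with distinct indices. The *pattern* of such a history lists the types, the relative order of the indices, and the $i-1$ labels. A pattern and an $i$-element set of indices determine the history.

Color each $i$-element subset of $[R]$ by the function that sends each pattern to $\lfloor p/\eta\rfloor$, where $p$ is the probability that $Q$ predicts 1. The number of colors is bounded independently of $R$. For large $R$, Ramsey's theorem, applied for $i=1,\dots,t$ in turn, gives a set $Z$ of $km$ indices on which the color depends only on $i$. Two histories over $Z$ with the same pattern then have prediction probabilities within $\eta$ of each other.

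Split $Z$ into consecutive blocks $Z_1,\dots,Z_k$ of size $m$. Let $P$ be uniform on the points $x_{j,a}$ with $a\in Z_j$. Choose the target by taking $q_j$ uniform in $Z_j$, independently for each $j$.

Condition on the types of the first $i$ points, and let $s$ be the number of these points having the type of the last one. With probability at least $1-(t+1)^2/m$, their indices and the $q_j$ are all distinct. Condition also on this event and on the relative order of the indices of the points. The number of positive points of the last type is then uniform on $\{0,\dots,s\}$, independently of the labels of other types. Two of these $s+1$ values give the same pattern and opposite labels for the last point. The conditional probability of a mistake is thus at least $(1-\eta)/(s+1)$.

Since $E(s+1)=2+(i-1)/k$, Jensen's inequality gives

$$E\,M_t\ge(1-\eta)\Big(1-\frac{(t+1)^2}m\Big)\sum_{i=1}^t\frac k{i-1+2k}$$

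for some target. The sum is at least $k\ln(1+t/2k)$. Let $\eta\to0$ and $m\to\infty$. ∎

COROLLARY 3.1. *Fix $n\ge1$. Then $L_F(t)=n\ln t+O(1)$ for closed halfspaces in $\mathbf R^n$. Also $L_F(t)=2n\ln t+O(1)$ for axis-parallel rectangles in $\mathbf R^n$ and for unions of $n$ intervals in $\mathbf R$.*

*Proof.* By the embeddings in [HLW94, Section 3], these classes contain $n$, $2n$, and $2n$ initial segments, respectively. The upper bound for halfspaces is Example 2.1. The other two classes have VC dimension $2n$, so Theorem 2.2 applies with $k=2n$ and $D=0$. ∎

COROLLARY 3.2. *Let $F$ have finite VC dimension. Let $K$ be the largest $k$ with $D_k(F)=\infty$, or $0$ if there is none. If $K=0$, then $L_F(t)$ is bounded. If $K\ge1$, then*

$$\max\Big\{1,\ \frac K{22\ln(K+1)}\Big\}\ln t-O(1)\le L_F(t)\le K\ln t+O(1),$$

*where the $O(1)$ terms depend on $F$. In particular, $L_F(t)=\ln t+O(1)$ whenever $K=1$.*

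*Proof.* Apply Theorems 2.2 and 3.1(ii) with $k=K$. A class of infinite Littlestone dimension contains arbitrarily large finite classes of thresholds, by a theorem of Shelah and Hodges (see [ALMM19]). So for $K\ge1$, Theorem 3.3 applies with $k=1$. ∎

## 4. THE EXPECTED NUMBER OF MISTAKES IS NOT LOCAL

In this section we show that the factor $\log(d+1)$ in Theorem 3.2 cannot be removed by replacing trees with any other configurations of bounded size.

DEFINITION. Two classes are *$N$-equivalent* if, up to renaming points, they have the same restrictions to sets of at most $N$ points. A parameter $\Psi(F,t)$ is *local* if for all $d$ and $t$ there is an $N$ such that $\Psi(\cdot,t)$ takes equal values on $N$-equivalent classes of VC dimension at most $d$.

The VC dimension is local, as are the growth function and the maximum density of the 1-inclusion graphs on $t$ points. So is $B_F(t)$, since it involves only trees of width at most $t$ and depth at most $\lceil\log2t\rceil$.

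THEOREM 4.1. *Let $k\ge2$, $t\ge(k+2)^2$, and $N\ge1$. There are $N$-equivalent classes $F'$ and $F''$ on finite domains, both of VC dimension at most $k+1$, such that*

$$L_{F'}(t)\le\frac{7k}{\ln k}\ln t\qquad\text{and}\qquad L_{F''}(t)\ge\frac k{64}\ln t.$$

We first describe a property that lets a learner save a factor of order $\ln k$. We then construct a hard class all of whose small restrictions have this property.

*Classes with an Elimination Order*

DEFINITION. An indexed class $\{f_g\}$ is *$k$-layered* if each point has a positive integer *position*, and each index $g$ has a set $S(g)$ of points, such that:

(a) $S(g)$ has at most one point in each position, and $f_g^{-1}(1)$ is a finite subset of $S(g)$;

(b) if $f_g$ and $f_h$ differ at a point of $S(h)$ in position $w$, then $S(g)\cap S(h)$ has at most $k$ points in positions $w$ and above.

An *elimination order* is a linear order $\prec$ on the domain with the following property. For each point $z$ there is an index $b(z)$ such that $S(b(z))$ contains $z$ and every $x\prec z$ that lies with $z$ in some $S(g)$.

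A $k$-layered class has VC dimension at most $k+1$. To see this, let $f_h$ be 1 on all of a shattered set, let $f_g$ differ from it on that set only at the point of lowest position, and apply (b).

A restriction of a $k$-layered class is $k$-layered. So is a *disjoint union* of such classes, in which the domains are made disjoint and each function is extended by zero. Elimination orders for the parts of a disjoint union can be concatenated.

LEMMA 4.1. *Let $k\ge2$. If $F$ is $k$-layered and has an elimination order, then*

$$L_F(t)\le\frac{6k}{\ln k}\ln(t+1).$$

*Proof.* The strategy repeats the label of any point it has seen. On other points it predicts 0 until it has seen a positive example. After that, let $z$ be the $\prec$-last positive point seen, and let $b=b(z)$. Let $w$ be the least position of a seen point of $S(b)$ whose label differs from $f_b$, with $w=\infty$ if there is none. The strategy predicts $f_b(x)$ if the position of $x$ is less than $w$, and 0 otherwise.

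Call a trial *revising* if its example creates or changes the pair $(z,w)$. In any multiset of $i$ examples there are at most two whose removal changes this pair. So trial $i$ is revising with probability at most $2/i$, and the expected number of revising trials is at most $2H_t\le3\ln(t+1)$.

Let the target be $f_g$, with positive points $z_1\prec\dots\prec z_n$. Let $T_s$ consist of the $k$ points of highest position among $z_1,\dots,z_s$, or all of them if $s<k$. We claim that a mistake in a non-revising trial with $z=z_s$ can occur only at a point $x\in T_s$.

In such a trial, the pair $(z,w)$ may be computed with the current example included. If $x$ were negative and predicted positive, it would be a point of $S(b)$ below position $w$ whose label differs from $f_b$. This is impossible, so $x$ is positive and is one of $z_1,\dots,z_s$. By the choice of $b$, all of these points lie in $S(g)\cap S(b)$. The position of $x$ is at least $w$, since otherwise $f_b(x)$ would be correct. By (b), at most $k$ of $z_1,\dots,z_s$ have position $w$ or above. This proves the claim.

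For each $r$, the set of $s$ with $z_r\in T_s$ is an interval $[r,e_r)$, where $r\le e_r\le n+1$. Put

$$p_r=P(z_r),\qquad\mu_s=\sum_{r\ge s}p_r,\qquad\nu_s=\mu_s+1/t.$$

A non-revising mistake at $z_r$ happens at most once. It requires $z_r$ to be drawn within $t$ trials and before every $z_s$ with $s\ge e_r$. Its probability is therefore at most

$$\min\{tp_r,\ p_r/\mu_{e_r}\}\le2p_r/\nu_{e_r}.\tag{3}$$

Let $\lambda_s=\ln(\nu_s/\nu_{s+1})$. Then $\lambda_s\ge p_s/\nu_s$ and $\sum_s\lambda_s\le\ln(t+1)$. Also

$$\sum_r\ln(\nu_r/\nu_{e_r})=\sum_s|T_s|\,\lambda_s\le k\ln(t+1).$$

Hence at most $(2k/\ln k)\ln(t+1)$ values of $r$ have $\nu_r>\sqrt k\,\nu_{e_r}$. By (3), the remaining values contribute at most $2\sqrt k\sum_rp_r/\nu_r\le2\sqrt k\ln(t+1)$ expected mistakes. Finally, $3+2k/\ln k+2\sqrt k\le6k/\ln k$. ∎

EXAMPLE 4.1. Take an infinite tree of width $k\ge2$ whose points are all distinct, and give the $l$th point of a node on level $j$ the position $(j-1)k+l$. For each branch $g$ with finitely many ones, let $S(g)$ be the set of points on it. Let $f_g$ take the values prescribed by $g$ on $S(g)$, and be zero elsewhere. This class is $k$-layered, and ordering the points by position gives an elimination order. It has $D_k=\infty$ and $L_F(t)=O((k/\ln k)\ln t)$. Together with Corollary 3.1, this shows that both ends of the range in Corollary 3.2 occur, up to constant factors.

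*A Class Built from Cosets*

Let $G$ be a group generated by a set $\Sigma$ of distinct elements of order two. For $\alpha\subseteq\Sigma$, write $G[\alpha]$ for the subgroup generated by $\alpha$. By a *coset* we always mean a set of the form $gG[\alpha]$. A *coset cycle* of length $n\ge2$ is a sequence $(g_i,\alpha_i)$, indexed modulo $n$, such that for all $i$,

$$g_{i+1}\in g_iG[\alpha_i]\qquad\text{and}\qquad g_iG[\alpha_{i-1}\cap\alpha_i]\ \cap\ g_{i+1}G[\alpha_i\cap\alpha_{i+1}]=\emptyset.$$

We use the following theorem of Otto [O12]: *for every finite set $\Sigma$ and every $N$, there is a finite group generated in this way by $\Sigma$ that has no coset cycle of length between $2$ and $N$.*

LEMMA 4.2. *Let $G$ be such a group, with $N\ge3$.*

(i) $G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$ *for all* $\alpha,\beta\subseteq\Sigma$.

(ii) *Cosets that intersect pairwise have a common element.*

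(iii) *Any list of at most $N$ cosets can be ordered so that each coset, together with all earlier ones that meet it, has a common element.*

*Proof.* An element $h$ of $G[\alpha]\cap G[\beta]$ outside $G[\alpha\cap\beta]$ would give the coset cycle $(1,\alpha),(h,\beta)$. This proves (i). It follows that a nonempty intersection of two cosets is a coset.

Suppose $3\le n\le N$, and let $C_i$ be cosets of subgroups $G[\alpha_i]$, indexed modulo $n$, such that consecutive cosets meet. Choose $g_i\in C_{i-1}\cap C_i$. The intersection in the definition of a coset cycle is contained in $C_{i-1}\cap C_i\cap C_{i+1}$. Hence some three consecutive cosets have a common element.

The case $n=3$ proves (ii) for three cosets. For more cosets, replace two of them by their intersection and use induction.

The cases $n\ge4$ show that the intersection graph of at most $N$ cosets has no induced cycle of length greater than three. Every nonempty finite graph with this property has a vertex whose neighbors form a clique [D61]. Put such a vertex last, remove it, and repeat. Part (iii) now follows from (ii). ∎

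*Proof of Theorem 4.1.* We may assume $N\ge3$. Let $m=\lceil(k/4)\ln t\rceil$. Let $\Sigma$ be the set of pairs $(u,J)$ with $u\in[m]$, $J\subseteq\{u+1,\dots,m\}$, and $|J|<k$. Let $G$ be given by Otto's theorem. For $w\in[m]$, put

$$\beta_w=\{(u,J)\in\Sigma:w<u\text{ or }w\in J\},\qquad\alpha_w=\beta_w\cup\{(u,J)\in\Sigma:u=w\}.$$

The domain consists of the points $x_w(g)=(w,\,gG[\alpha_w])$ for $g\in G$ and $w\in[m]$, and $x_w(g)$ has position $w$. Let $S(g)=\{x_1(g),\dots,x_m(g)\}$. For each $w$, let $\chi_w$ be a $\{0,1\}$-valued function on the cosets of $G[\beta_w]$, to be chosen later. Define

$$f_g(x_w(g))=\chi_w(gG[\beta_w]),$$

and let $f_g$ be zero outside $S(g)$. Put $F=\{f_g:g\in G\}$.

*The class is $k$-layered.* Condition (a) is clear. Let $g\ne h$, and let $I$ be the set of positions of the points of $S(g)\cap S(h)$. If $I$ is empty, (b) holds. Otherwise Lemma 4.2(i) gives $g^{-1}h\in G[\gamma]$, where $\gamma=\bigcap_{w\in I}\alpha_w$. In particular, $\gamma$ is nonempty. Choose $(u,J)\in\gamma$ with $u$ least.

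For $w<u$ we have $\gamma\subseteq\beta_w$, so $g$ and $h$ have the same point and the same label in position $w$. If $w\in I$ and $w\ge u$, then $(u,J)\in\alpha_w$ forces $w\in\{u\}\cup J$. Thus any disagreement is in position $u$ or above, where there are at most $k$ common points. This proves (b).

*The class is hard.* Let $p_u$ be proportional to $r^{u-1}$ on $[m]$, where $r=k/(k+2)$. Since $r\ge e^{-2/k}$, we have $r^{m-1}\ge t^{-1/2}$. Therefore

$$tp_u\ge\frac{2\sqrt t}{k+2}\ge2,\qquad\sum_{w>u}p_w\le\frac k2\,p_u.\tag{4}$$

Choose $g$ uniformly in $G$, let the target be $f_g$, and give $x_u(g)$ mass $p_u$. The sequence of positions drawn is independent of $g$.

Let $\mathcal A_u$ be the event that $u$ is drawn within $t$ trials and that the set $J_u$ of larger positions drawn before its first occurrence has fewer than $k$ elements. In an unending sequence of trials, the expected number of draws of larger positions before the first $u$ is at most $k/2$, by (4). Markov's inequality and (4) give

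$$\Pr(\mathcal A_u)\ge1-\tfrac12-e^{-2}\ge\tfrac14.$$

For a generator $s=(u,J)$, let $\theta_s$ be the fraction of $g\in G$ for which $\chi_u(gG[\beta_u])\ne\chi_u(gsG[\beta_u])$. Fix a sequence of positions in $\mathcal A_u$, and let $s=(u,J_u)$. We have $s\in\alpha_u$, and $s\in\beta_w$ for every position $w$ drawn before the first $u$. At that trial the learner therefore sees the same examples and the same current point under $g$ as under $gs$. When the correct labels differ, its two probabilities of a mistake sum to 1. The map $g\mapsto gs$ pairs off the elements of $G$, so the average probability of a mistake at this trial is at least $\theta_s/2$. Hence

$$L_F(t)\ge\frac12\sum_{u=1}^mE\big(\mathbf 1_{\mathcal A_u}\,\theta_{(u,J_u)}\big).\tag{5}$$

Now choose all values of all the $\chi_w$ by independent fair coins. For $s=(u,J)$ we have $s\notin\beta_u$, and Lemma 4.2(i) gives $s\notin G[\beta_u]$. So the cosets $gG[\beta_u]$ and $gsG[\beta_u]$ are distinct, and $\theta_s$ has mean $1/2$. The right side of (5) thus has mean at least $m/16$. Fix the $\chi_w$ so that $L_F(t)\ge m/16\ge(k/64)\ln t$.

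*The small restrictions are easy.* A point $(w,C)$ belongs to $S(g)$ exactly when $g\in C$. By Lemma 4.2(iii), the restriction of $F$ to any set $Y$ of at most $N$ points has an elimination order. Let $F'$ be the disjoint union of $N+1$ copies of each such restriction, over all nonempty $Y$. Lemma 4.1 and $t\ge16$ give

$$L_{F'}(t)\le\frac{6k}{\ln k}\ln(t+1)\le\frac{7k}{\ln k}\ln t.$$

Let $F''$ be the disjoint union of $F'$ and $F$. Then $L_{F''}(t)\ge L_F(t)$. Both classes are $k$-layered, so their VC dimensions are at most $k+1$.

It remains to check $N$-equivalence. A set of at most $N$ points misses some part of either union, so its restriction always contains the zero function. Thus a set in the domain of $F'$ has the same restriction in both classes. If a set in the domain of $F''$ meets the domain of $F$ in a nonempty set $Y$, replace $Y$ by a copy of $Y$ in $F'$ that the set does not touch. This changes the restriction only by renaming points. ∎

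COROLLARY 4.1. *Let $\Psi$ be local and let $d\ge3$. Suppose that*

$$\Psi(F,t)/\gamma\le L_F(t)\le\Psi(F,t)$$

*for all $t$ and all classes of VC dimension at most $d$. Then $\gamma\ge\ln(d-1)/448$. The local parameter $15B_F(t)$ satisfies these inequalities with $\gamma=330\log(d+1)$.*

*Proof.* Apply Theorem 4.1 with $k=d-1$, with $t=(d+1)^2$, and with the $N$ that locality provides. Then

$$L_{F''}(t)\le\Psi(F'',t)=\Psi(F',t)\le\gamma L_{F'}(t),$$

which gives the first assertion. The second is Theorem 3.2. ∎

## 5. CONCLUSION AND OPEN PROBLEMS

For every class and every number of trials, shattered trees of logarithmic depth determine the optimal value of $\log E\,2^{M_t}$ to within a constant factor. They determine the optimal expected number of mistakes to within a factor logarithmic in the VC dimension, and no local parameter improves on the order of this factor.

It would be interesting to find a natural parameter that determines $L_F(t)$ to within a constant factor. By Theorem 4.1 its witnesses cannot have bounded size. The same is true of the pseudo-cubes that characterize multiclass learning [BCDMY22], which may offer a model.

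We do not know whether $L_F(t)/\ln t$ converges for every class of finite VC dimension. Corollary 3.2 shows that no limit can lie strictly between 0 and 1, and Corollary 3.1 shows that every positive integer occurs. Which other values occur is open.

Our lower bounds use the fact that the distribution is unknown. The corresponding question for a learner that knows the distribution remains open, as does the effect of noise in the labels. Finally, our strategies compute both the rank of a sample and an orientation of a 1-inclusion graph. It would be useful to identify classes for which the bound $O(B_F(t))$ can be attained in polynomial time.
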